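# Missing data in PCA: Reduced signal-to-noise ratio for every procedure, if the sample is large enough

Claude

*Autonomous unpublished manuscript*

## Abstract

Is a dataset with missing entries the same thing as a noisier complete dataset? Ipsen and Hansen (2019) argued that deleting a fraction $m$ of the entries affects the learning curve of PCA by multiplying the signal-to-noise ratio by $1-m$. We prove that this holds for all statistical procedures at once. An explicit algorithm turns $N$ incomplete samples in dimension $D$ into a dataset that is contiguous to a complete Gaussian sample, with signal-to-noise ratio multiplied by $(1-m)(1-O(D/N))$. When $N/D\to\infty$ the two datasets cannot be distinguished in total variation. A reverse simulation shows that the factor $1-m$ is the right one. We also show that sample size does matter. For $N\ge D$, the equivalence fails maximally once the reduced sample size $(1-m)N$ is below $D/2$, although the learning curve of PCA shows no sign of this.

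## 1. Introduction

Probabilistic PCA (Tipping and Bishop, 1999) describes $N$ independent samples in $\mathbb R^D$ by

$$x_j=Az_j+w_j,\qquad z_j\sim\mathcal N(0,I_k),\quad w_j\sim\mathcal N(0,I_D).\tag{1}$$

The noise level is known and set to one. For a single component $A=a$, put $S=|a|^2$ and let $N/D\to\alpha$. The squared cosine between $a$ and the leading sample eigenvector converges to

$$R^2=\max\Big\{0,\ \frac{\alpha S^2-1}{S+\alpha S^2}\Big\}\tag{2}$$

(Biehl and Mietzner, 1993; Paul, 2007).

This curve is a small part of what is known about (1). There are also tests for the number of components, confidence sets, and estimators that exploit structure in $A$. At present each has to be analysed afresh when entries are missing. We ask whether incomplete data can instead be converted into complete data once and for all, and at what price.

## 2. Learning from incomplete data

Suppose that each entry is observed independently with known probability $p=1-m\in(0,1)$. Let $M_{jd}\in\{0,1\}$ indicate the observed entries. Missing values are traditionally described as a loss of sample size (Schafer and Graham, 2002). Ipsen and Hansen (2019) used the replica method to argue that (2) instead holds with $S$ replaced by $(1-m)S$.

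This substitution has been proved for particular quantities:

- Nadakuditi (2014) and Dobriban et al. (2016) obtain the outlying singular values and the singular vector overlaps of the zero-filled matrix.
- Cheng et al. (2026) study fluctuations of the spiked eigenstructure, and Gjølbye et al. (2026) treat partial least squares.
- Channel universality (Lesieur et al., 2015; Krzakala et al., 2016) gives the substitution for the mutual information per dimension in rank-one estimation.

These results do not say how an arbitrary test or algorithm behaves. That question belongs to the comparison of experiments (Le Cam, 1964), which asks whether one dataset can be *simulated* from the other without knowing the parameter.

The obvious simulations fail. Filling the gaps with fresh noise gives the signal-to-noise ratio $(1-m)^2S$. Filling them with zeros retains $(1-m)S$, but the result is far from Gaussian. The total variation universality theorems for Gram matrices that we know of compare with a Gaussian Wigner matrix. They require $N\gg D^3$ and assume log-concave entries (Bubeck and Ganguly, 2018).

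## 3. Extending the equivalence to every procedure

Write $\mathcal C_N(A)$ for the law of $N$ complete samples from (1), and $\mathcal M_N(A)$ for the law of the mask and the observed entries. A *randomization* is a Markov kernel that does not depend on the unknown parameter. A sequence of laws $P_N$ is *contiguous* to $Q_N$, written $P_N\triangleleft Q_N$, if $Q_N(E_N)\to0$ implies $P_N(E_N)\to0$.

Our randomization has one integer parameter $n$.

1. Put $y_{jd}=M_{jd}x_{jd}/\sqrt p$ and $q_{jd}=M_{jd}x_{jd}^2+(1-M_{jd})g_{jd}^2$, where the $g_{jd}$ are fresh standard normals.
2. Put $s_d=1+\frac1n\sum_{j=1}^N(q_{jd}-y_{jd}^2)$. If this is not positive, put $s_d=1$.
3. Append to $Y=(y_{jd})$ a *padding* $V$ of $n$ rows with independent entries $V_{id}\sim\mathcal N(0,s_d)$.
4. Multiply the resulting $(N+n)\times D$ matrix on the left by a uniformly random orthogonal matrix. Call the result $X^\star$.

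This takes polynomial time and uses neither the rank nor the strength of the signal.

**Theorem 1.** *There is a constant $C_0=C_0(m)$ with the following property. Let $N\to\infty$, with*

$$N/D\to\alpha\in(0,\infty],\qquad n/N\to\epsilon\in(0,\infty),\qquad n\ge C_0D.\tag{3}$$

*Fix $k$. Let $A=A_N$ be any $D\times k$ matrices with $\|A\|_F$ bounded and rows satisfying $\max_d|a_d|\le1/\log N$. Put*

$$c_N=(1-m)\frac{N}{N+n}.$$

*(a) The law of $X^\star$ and $\mathcal C_{N+n}(\sqrt{c_N}A)$ are mutually contiguous.*

*(b) Their total variation distance has limit superior at most $C(m,k)\big(\frac1{\alpha\epsilon^2}+\epsilon\big)$.*

Part (a) applies in the proportional regime of (2), with $n=\lceil C_0D\rceil$. Any procedure that succeeds with probability tending to one on complete data, at signal-to-noise ratio $(1-m)S/(1+C_0/\alpha)$, also succeeds on $X^\star$. Nothing need be known about how the procedure works. The features are not rotated, so structure in the loadings is preserved.

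If $N/D\to\infty$, we can let $\epsilon\to0$ slowly in part (b). The distance then tends to zero and $c_N\to1-m$. Levels and powers of tests, coverage probabilities and limit distributions all carry over.

## 4. Design of the reduction

The law of $X^\star$ depends on the data only through the Gram matrix

$$G=Y^\top Y+V^\top V.$$

Zero-filled data have the right products between different features, but their column norms have the wrong distribution. Noise-filled data have the right column norms, but they lose signal. Step 2 combines the two. On average over the padding, the off-diagonal part of $G$ is that of $Y^\top Y$, while $G_{dd}=n+\sum_jq_{jd}$.

The proof replaces one incomplete sample at a time by a complete one, following Lindeberg. After a random rotation, that sample occupies one unknown direction among the padding rows. The pair $(y,q)$ has nearly the same joint moments up to order three as $(x,x^2)$ for a Gaussian $x$. Consequently no single feature reveals the replacement. The leading trace of it is a fourth-order statistic of *pairs* of features, of size $D/n^2$. Summing over the $N$ samples gives $ND/n^2$, which is why a sample size linear in $D$ suffices.

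Simulation between statistical models is a standard tool in average-case complexity (Ma and Wu, 2015), and Brennan and Bresler (2019) use random rotations of the samples for that purpose. Second moment calculations for a hidden direction appear in Diakonikolas et al. (2017). What we add is the compensating variance $s_d$ and the expansion in Appendix A.

## 5. Results in the opposite direction

Both results in this section concern sign loadings,

$$a=\sqrt{S/D}\,\sigma,\qquad\sigma\in\{-1,1\}^D,$$

with $S$ known and $\sigma$ unknown.

**Simulating incomplete data.** Incomplete data are worth no more than the substitution $S\to(1-m)S$ suggests.

**Theorem 2.** *Assume (3), and let $S=S_N$ be such that $NS^2/D$ is bounded. There is a randomization that maps $\mathcal C_{N+n}(\sqrt{1-m}\,a)$ to a law contiguous to $\mathcal M_N(a)$, for every sequence $\sigma$. If $\alpha=\infty$, the total variation distance tends to zero uniformly in $\sigma$.*

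The condition on $S$ covers the whole learning curve (2), and it allows any fixed $S$ when $\alpha<\infty$. Theorems 1 and 2 place the incomplete dataset between two complete datasets of the same size. Their signal-to-noise ratios are $(1-m)S$ and $(1-m)S\,N/(N+n)$.

**Too few samples.** Some slack of order $D$ is unavoidable. The Gram matrix of complete data has about $D^2/2$ free parameters when $N\ge D$, and $ND-N^2/2$ when $N\le D$. Incomplete data contain only about $(1-m)ND$ real numbers. The two counts cross at

$$m_c(\alpha)=\begin{cases}\alpha/2,&\alpha\le1,\\[1mm]1-\dfrac1{2\alpha},&\alpha\ge1.\end{cases}$$

**Theorem 3.** *Let $N/D\to\alpha\in(0,\infty)$ and $m>m_c(\alpha)$. Fix $0<S\le\min\{1/2,(8\alpha)^{-1/2}\}$. There is $\epsilon_0>0$ such that the following holds whenever $N'/N$ and $S'/((1-m)S)$ lie in $[1-\epsilon_0,1+\epsilon_0]$.*

*For any randomization applied to one of the families $\mathcal M_N(\sqrt{S/D}\,\sigma)$ and $\mathcal C_{N'}(\sqrt{S'/D}\,\sigma)$, the total variation distance to the other family, maximized over $\sigma$, tends to one.*

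In particular, $n=o(D)$ cannot be achieved in general in Theorem 1 or Theorem 2, by any method.

## 6. Discussion

The description of missing data as a reduced signal-to-noise ratio is a property of the data, and is not special to PCA. It holds for every procedure, up to a relative correction of order $D/N$. The reduced sample size $(1-m)N$ plays a different role. For $N\ge D$, it must reach $D/2$ before the description can be exact.

Several questions remain open. We have not shown that the correction disappears at finite $\alpha$ when $m<m_c(\alpha)$, and our constant $C_0$ is not sharp. Theorem 2 is proved only for sign loadings, and its randomization is not claimed to be efficient. When the magnitudes of the loadings are unknown, the sample variances are also informative. Near $A=0$, missingness multiplies the Fisher information for a variance by $1-m$ and that for a covariance by $(1-m)^2$, so a general converse must account for this difference.

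## Appendix A: Replacing one sample

In this appendix $n$ is large, and all constants depend only on $m$. We write $\gamma$ for standard Gaussian measure and $\|\cdot\|_1$ for the total variation norm of a signed measure.

For $d=1,\dots,D$, fix $\theta_d\in[-1,1]$ and $s_d\in[2/3,2]$, and put $v_d=1/s_d-1\in[-1/2,1/2]$. We consider two laws for independent pairs $(y_d,q_d)$. Dropping the index $d$:

- **Law 1:** $y=Mx/\sqrt{ps}$ and $q=(Mx^2+(1-M)g^2)/s$, where $x\sim\mathcal N(\theta,1)$, $g\sim\mathcal N(0,1)$ and $M\sim\mathrm{Bernoulli}(p)$ are independent.
- **Law 0:** $y=x/\sqrt s$ and $q=y^2$, where $x\sim\mathcal N(\sqrt p\,\theta,1)$.

Put $\Delta=q-y^2$. If $|\Delta|>\sqrt n$, we *reset* $q=y^2$ and $\Delta=0$. This has probability $O(e^{-c\sqrt n})$ and changes each fixed moment by $O(e^{-c\sqrt n})$.

Let $u$ be uniform on the unit sphere of $\mathbb R^{n+1}$, and let the $g_d$ be standard normal vectors. Let $\nu_i$ be the law, under law $i$, of the matrix with columns

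$$b_d=y_du+\sqrt{1+\Delta_d/n}\,(I-uu^\top)g_d.\tag{4}$$

For $\xi\in\mathbb R^{n+1}$ put $\zeta=\langle\xi,u\rangle$ and $\omega=|\xi|^2/n$. The zonal harmonic polynomials $h_l(u;\xi)$ are given by $h_0=1$, $h_1=\zeta$ and the Gegenbauer recurrence

$$\zeta h_l=h_{l+1}+\lambda_l\,\omega h_{l-1},\qquad\lambda_l=\frac{n\,l(l+n-2)}{(2l+n-1)(2l+n-3)}=l+O(1/n).\tag{5}$$

With $\kappa=m/(8p)$, define

$$T(b)=\kappa^2\sum_{d<d'}\mathbb E_u\big[h_4(u;b_d)\,h_4(u;b_{d'})\big].$$

**Lemma 4.** *Let $n\ge C_0D$. Put $\Lambda=1+\sum_d(\theta_d^2+v_d^2)$ and $\eta=(\sum_d\theta_d^4)^{1/2}+n^{-1/2}$. Then $\|T\|_{L^2(\gamma)}\le CD/n^2$, and*

$$\|\nu_1-\nu_0-T\gamma\|_1\le C\Lambda^C\frac{\sqrt\eta}{n},\qquad\|\nu_0-\gamma\|_1\le C\Lambda n^{-1/4}.$$

The bound on $T$ is proved in Step 6 and does not involve $\Lambda$. Given it, the other two bounds are trivial when $\Lambda>\sqrt n$. We therefore assume $\Lambda\le\sqrt n$.

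Let $u'$ be an independent copy of $u$, and put $t=\langle u,u'\rangle$ and $\tau=|t|+n^{-1/2}$. The density of $t$ is at most $\sqrt n(1-t^2)^{(n-2)/2}$, and $\mathbb E e^{nt^2/4}\le C$.

### Step 1: The second moment kernel

Consider one column (4) with data $(u,y,\Delta)$ and another with data $(u',y',\Delta')$. Suppose first that $y$ and $y'$ are spread uniformly over short intervals, so that both columns have densities in $L^2(\gamma)$. The inner product of these densities is the average over $y,y'$ of

$$K=\frac{(1-\delta\delta')^{-(n-1)/2}}{\sqrt{(1-t^2)(1+\delta)(1+\delta')}}\exp\Big\{\frac\varrho2-\frac{\varrho-y^2}{2(1+\delta)}-\frac{\varrho-y'^2}{2(1+\delta')}\Big\},$$

where $\delta=\Delta/n$, $\delta'=\Delta'/n$ and $\varrho=(y^2+y'^2-2tyy')/(1-t^2)$. Indeed, each of the $n-1$ directions orthogonal to $u$ and $u'$ contributes $(1-\delta\delta')^{-1/2}$. In the remaining plane we use $(y,y')$ as coordinates, and $\varrho$ is the squared norm.

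We have $|\delta|,|\delta'|\le n^{-1/2}$, $\varrho\ge\max(y^2,y'^2)$ and $\varrho\ge(1-|t|)(y^2+y'^2)$. Hence

$$0\le K\le4(1-t^2)^{-1/2}e^{\tau(y^2+y'^2)}.\tag{6}$$

Let $K_d^{ij}(t)$ be the mean of $K$ when the two pairs follow laws $i$ and $j$ for feature $d$. Mehler's formula gives

$$K_d^{00}(t)=(1-t^2v_d^2)^{-1/2}\exp\frac{t\mu_d^2}{1-tv_d},\qquad\mu_d=\theta_d\sqrt{p/s_d}.$$

Any product $\Pi$ of distinct factors $K_d^{00}$ therefore satisfies

$$|\log\Pi(t)|\le C\Lambda|t|\qquad\text{for complex }|t|\le1.\tag{7}$$

In particular $\|\nu_0-\gamma\|_1^2\le\mathbb E\prod_dK_d^{00}-1\le C\Lambda n^{-1/2}$, which gives the last bound in the lemma.

### Step 2: Removing large overlaps

Fix $t_0=t_0(m)\le1/4$ so small that, by (6), $K^2$ has bounded mean for $|t|\le t_0$. Let

$$\mathcal G=\Big\{\sum_dy_d^2\le t_0^2n/32\Big\}.$$

For large $C_0$, Chernoff's bound gives $\mathbb P(\mathcal G^c)\le e^{-cn}$ under both laws.

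Restrict both laws to $\mathcal G$, and let $\tilde\nu$ be the resulting version of $\nu_1-\nu_0$. Spread each $y_d$ over a short interval and apply Fubini's theorem. Then shrink the intervals, using (6) and weak compactness in $L^2$. This shows that $\tilde\nu=f\gamma$, where $\|f\|_2^2$ is at most the mean over $t$ of the integral of $\prod_dK$ against two copies of the restricted signed law.

By (6), the range $|t|>t_0$ contributes at most

$$C\sqrt n\,4^D\exp\{t_0^2n/8-t_0^2(n-2-D)/2\}\le e^{-cn}.$$

For $|t|\le t_0$, the Cauchy–Schwarz inequality lets us drop the restriction to $\mathcal G$ at a cost $C^D\mathbb P(\mathcal G^c)^{1/2}\le e^{-cn}$. Thus

$$\|f\|_2^2\le\mathbb E\Big[\mathbf 1_{|t|\le t_0}\Big(\prod_dK_d^{11}-2\prod_dK_d^{10}+\prod_dK_d^{00}\Big)\Big]+e^{-cn}.\tag{8}$$

### Step 3: Expansion in harmonics

The Hermite generating function of a column (4), given $u,y,\Delta$, is

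$$B(\xi)=\mathbb E\,e^{\langle\xi,b\rangle-|\xi|^2/2}=\exp\Big\{y\zeta-\frac{\zeta^2}2+\frac\Delta2\Big(\omega-\frac{\zeta^2}n\Big)\Big\}.$$

Let $B_i$ be its homogeneous part of degree $i$. Give polynomials the inner product in which the monomials $\xi^\beta$ are orthogonal with squared norms $\beta!$. Put $K_i=\langle B_i,B_i'\rangle$. Parseval's identity says that $K=\sum_iK_i$ after $y$ and $y'$ are spread over intervals.

The inner product of two monomials $\zeta^a\omega^b$ of degree $i$, one built on $u$ and one on $u'$, is a sum over $i!$ matchings of tensor indices. Each matching splits into paths and cycles:

- a path with one matched pair has value $t$;
- a path with $l\ge2$ pairs has modulus at most $n^{-(l-1)}$;
- a cycle with $l\ge2$ pairs has value $(n+1)n^{-l}$.

The inner product therefore has modulus at most $i!(2\tau)^i$.

Let $r=(1+y^2+|\Delta|)^{1/2}$. The absolute coefficients of $B_i$ in these monomials sum to at most the coefficient of $x^i$ in $e^{rx+r^2x^2}$. Taking $x=\sqrt i/r$ bounds this by $(e^2r)^ii^{-i/2}$. Hence

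$$|K_i|\le(C\tau rr')^i.$$

When $C\tau rr'<1/2$, the identity $K=\sum_iK_i$ therefore survives as the intervals shrink. Otherwise the next bound is trivial. In all cases,

$$\Big|K-\sum_{i\le6}K_i\Big|\le C'(\tau rr')^7(1+K).\tag{9}$$

Expand the mean of $B$ under law $i$ as $\sum_{l,b}\beta^i_{l,b}\,\omega^bh_l$. Let $\pi_l(t)=h_l(u;u')$. This is the monic orthogonal polynomial of degree $l$ for the law of $t$, and $|\pi_l(t)|\le C\tau^l$ by (5).

The operator adjoint to multiplication by $|\xi|^2$ is the Laplacian. It follows that terms with different $(l,b)$ are orthogonal, and that

$$\langle\omega^bh_l(u),\omega^bh_l(u')\rangle=C_{l,b}\,n^{-b}\pi_l(t),\qquad C_{l,b}=\frac{l!}{n^b}\prod_{i=1}^b2i(2i+2l+n-1)=O(1).$$

Taking means in (9) gives, for $|t|\le t_0$,

$$K_d^{ij}(t)=\sum_{l+2b\le6}C_{l,b}\,n^{-b}\pi_l(t)\,\beta^i_{l,b}\beta^j_{l,b}+O(\tau^7).\tag{10}$$

### Step 4: Matching moments

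We compare the moments of $(y,q)$ under the two laws. Scaling by $s$ affects both laws equally, so take $s=1$ for this comparison, and ignore the reset.

- Order one: under both laws $\mathbb Ey=\sqrt p\,\theta$ and $\mathbb Eq=1+p\theta^2$.
- Order two: under both laws $\mathbb Ey^2$, $\mathbb Eyq$ and $\mathbb Eq^2$ equal $1$, $3\sqrt p\,\theta$ and $3$, up to $O(\theta^2)$.
- Order three: under both laws $\mathbb Ey^3$, $\mathbb Ey^2q$, $\mathbb Eyq^2$ and $\mathbb Eq^3$ equal $0$, $3$, $0$ and $15$, up to $O(|\theta|)$.

Let $\bar h_l$ be defined by (5) with $\lambda_l=l$, so that $e^{y\zeta-y^2\omega/2}=\sum_ly^l\bar h_l/l!$. Up to $O(1/n)$, $\beta_{l,b}$ is the coefficient of $\omega^b\bar h_l$ in the formal series

$$\mathbb E\,e^{y\zeta-\zeta^2/2+\Delta\omega/2}=e^{-\zeta^2/2}\sum_{l',b'}\frac{\mathbb E[y^{l'}q^{b'}]}{2^{b'}\,l'!\,b'!}\,\omega^{b'}\bar h_{l'}.$$

By the recurrence, multiplication by $\zeta$ never lowers $l+b$. So this coefficient involves only moments of order at most $l+b$. Moreover, exactly,

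$$\beta_{0,0}=1,\qquad\beta_{1,0}=\mathbb Ey,\qquad\beta_{0,1}=\frac{n(\mathbb Eq-1)}{2(n+1)}.$$

The differences $\delta_{l,b}=\beta^1_{l,b}-\beta^0_{l,b}$ thus satisfy

$$\delta_{l,b}=\begin{cases}O(e^{-c\sqrt n}),&l+b\le1,\\O(\theta^2+1/n),&l+b=2,\\O(|\theta|+1/n),&l+b=3,\\O(1),&l+b\ge4.\end{cases}\tag{11}$$

Setting $\omega=0$ gives $\beta_{4,0}=\mathbb E[y^4-6y^2+3]/24+O(1/n)$. Hence

$$\beta^1_{4,0}=\kappa+O(|\theta|+|v|+1/n).\tag{12}$$

Under law 0 the mean of $B$ is $e^{\mu\zeta+v\zeta^2/2}$. Its coefficients of degree two and four are $O(\theta^2+|v|)$, and those of degree three are $O(|\theta|)$.

### Step 5: The product over features

Put $U_d=K_d^{10}-K_d^{00}$, $W_d=K_d^{11}-2K_d^{10}+K_d^{00}$ and $W_*=24\kappa^2\pi_4(t)$. By (10)–(12), for $|t|\le t_0$,

$$\begin{aligned}|U_d|&\le C\big[(\theta_d^2+\tfrac1n)(\theta_d^2+|v_d|)\tau^2+(|\theta_d|+\tfrac1n)|\theta_d|\tau^3+(\theta_d^2+|v_d|)\tau^4+\tau^5\big],\\|W_d-W_*|&\le C\big[(\theta_d^2+\tfrac1n)^2\tau^2+(|\theta_d|+\tfrac1n)^2\tau^3+(|\theta_d|+|v_d|+\tfrac1n)\tau^4+\tau^5\big].\end{aligned}$$

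In particular $\sum_d(|U_d|+|W_d|)\le C(\Lambda\tau^2+D\tau^4)$.

Write $X\lesssim Y$ when

$$|X|\le C\Lambda^C(\sqrt n\,\tau)^Ce^{C\Lambda\tau+CD\tau^2}\,Y.$$

The constants used below need only $D\le n$, so $C_0$ can be chosen afterwards. For large $C_0$ the factor multiplying $Y$ has mean at most $C\Lambda^C$, because $\Lambda\le\sqrt n$. The Cauchy–Schwarz inequality and $\eta\le2\Lambda$ give

$$\sum_d\big(|U_d|+|W_d-W_*|\big)\lesssim\frac\eta n,\qquad\sum_d\big(|U_d|+|W_d|\big)\lesssim\frac1n.$$

Substitute $K^{10}=K^{00}+U$ and $K^{11}=K^{00}+2U+W$ into (8), and group the terms by their number of factors $U$ or $W$.

- The terms with no such factor cancel.
- The terms with one factor sum to $\sum_dW_d\Pi_d$, where $\Pi_d=\prod_{d'\ne d}K_{d'}^{00}$.
- The terms with two factors sum to $\binom D2W_*^2$ with error $\lesssim\eta/n^2$. Here we use that, by (7), the remaining product differs from one by $\lesssim n^{-1/2}$.
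- All other terms together are $\lesssim n^{-3}$.

It remains to bound the terms with one factor. By (7) and Cauchy's estimates, $\Pi_d$ differs from its Taylor polynomial of degree $l-1$ by at most $C(\Lambda|t|)^le^{C\Lambda|t|}$. That polynomial has coefficients $O(\Lambda^l)$ and is orthogonal to $\pi_l$. Since $\mathbb P(|t|>t_0)\le e^{-cn}$, we obtain

$$\big|\mathbb E[\mathbf 1_{|t|\le t_0}\pi_l\Pi_d]\big|\le C\Lambda^ln^{-l}.$$

With (10) and (11), this yields

$$\Big|\sum_d\mathbb E[\mathbf 1_{|t|\le t_0}W_d\Pi_d]\Big|\le C\Lambda^C\Big(\sum_d\sum_{l+2b\le6}\frac{\delta_{l,b}^2}{n^{l+b}}+\frac D{n^{7/2}}\Big)\le C\Lambda^C\frac\eta{n^2}.$$

We conclude that

$$\|f\|_2^2\le\binom D2\mathbb EW_*^2+C\Lambda^C\eta/n^2.\tag{13}$$

### Step 6: Identifying the leading term

A homogeneous harmonic polynomial $h$ satisfies $\mathbb Eh(\xi+g)=h(\xi)$, so $h$ is the generating function of $h\gamma$. Therefore

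$$\|T\|_2^2=\binom D2\mathbb EW_*^2\le CD^2/n^4.$$

For the same reason, given $u$, the mean of $h_4(u';b_d)$ under law $i$ is $24\pi_4(t)\beta^i_d$, where $\beta_d^i$ is the coefficient $\beta^i_{4,0}$ of feature $d$. Hence, by (12),

$$\int T\,d(\nu_1-\nu_0)=\kappa^2\,\mathbb E(24\pi_4)^2\sum_{d<d'}(\beta^1_d\beta^1_{d'}-\beta^0_d\beta^0_{d'})=\|T\|_2^2+O(\Lambda n^{-5/2}).$$

Restriction to $\mathcal G$ changes this by an exponentially small amount, since the second moments of $T$ are polynomially bounded. Together with (13), this gives $\|f-T\|_2^2\le C\Lambda^C\eta/n^2$. Finally $\|\nu_1-\nu_0-\tilde\nu\|_1\le2e^{-cn}$, which proves Lemma 4. ∎

## Appendix B: From incomplete to complete data

Put $\theta_{jd}=\langle a_d,z_j\rangle$. For $0\le j\le N$, let $G^{(j)}$ be the Gram matrix produced by steps 1–3 of the algorithm, with one change: in the rows $i>j$ we use $y_{id}\sim\mathcal N(\sqrt p\,\theta_{id},1)$ and $q_{id}=y_{id}^2$. Then $G^{(N)}=G$. The matrix $G^{(0)}$ is the Gram matrix of $N$ complete samples with loadings $\sqrt p\,A$ and $n$ rows of standard noise.

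**Proposition 5.** *Under the assumptions of Theorem 1, the laws of $G^{(N)}$ and $G^{(0)}$ are mutually contiguous. Their total variation distance is at most $C(m)ND/n^2+o(1)$.*

*Proof.* Let $\phi$ take values in $[0,1]$, and put $F_j=\mathbb E\phi(G^{(j)})$. To compare $F_j$ with $F_{j-1}$, condition on all the latent vectors and on the data rows other than $j$. Put

$$\theta_d=\theta_{jd},\qquad s_d=1+\frac1n\sum_{i<j}(q_{id}-y_{id}^2).$$

For fixed $d$, the summands are unconditionally i.i.d., with mean $-m|a_d|^2$ and bounded moments. Rosenthal's inequality gives, for every fixed $r$,

$$\|s_d-1\|_{L^r}\le\frac Nn|a_d|^2+C_r\frac{\sqrt N}n,\tag{14}$$

where the first term bounds the mean and the second bounds the fluctuation. Also $\mathbb P(|\theta_d|>1)\le2e^{-(\log N)^2/2}$. So the conditions $|\theta_d|\le1$ and $s_d\in[2/3,2]$ hold for all $d$ outside an event of probability $o(1/N)$, which we discard.

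On the remaining event $\Lambda$ has bounded moments of every order, by (14). Moreover $\mathbb E\eta\to0$, because $\sum_d|a_d|^4\to0$.

The remaining randomness enters only through the Gram matrix of row $j$ and the padding. Divide column $d$ of this block by $\sqrt{s_d}$ and rotate the block at random. Its law is $\nu_0$ in $G^{(j-1)}$. In $G^{(j)}$ its law is $\nu_1$, apart from resets, which have probability $o(1/N)$. Thus $\phi$ becomes a random function $\phi_j$ of the block. Lemma 4 gives, uniformly in $j$ and $\phi$,

$$|F_j-F_{j-1}|\le\mathbb E\int\phi_j|T|\,d\gamma+o(1/N),\qquad\mathbb E\int\phi_j\,d\gamma\le\min(F_{j-1},F_j)+o(1).\tag{15}$$

Summing the first inequality proves the total variation bound. This also gives contiguity when $\alpha=\infty$.

Now let $\alpha<\infty$. We use Theorem 1 of Hall (1984). It states that a degenerate U-statistic $\sum_{d<d'}H(b_d,b_{d'})$ of $D\to\infty$ i.i.d. variables, divided by its standard deviation, is asymptotically standard normal provided that

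$$\frac{\mathbb E\Gamma^2+D^{-1}\mathbb EH^4}{(\mathbb EH^2)^2}\to0,\qquad\Gamma(x,x')=\mathbb E\,H(b,x)H(b,x').$$

The kernel of $T$ is rotation invariant and harmonic of degree four in each argument. By Schur's lemma, its integral operator is a multiple of the projection onto these harmonics. So $\mathbb E\Gamma^2/(\mathbb EH^2)^2$ is the reciprocal of their dimension, which tends to zero. Gaussian hypercontractivity gives $\mathbb EH^4\le C(\mathbb EH^2)^2$.

Hence $T/\|T\|_2$ is asymptotically standard normal under $\gamma$. For every fixed $L>0$,

$$\int\phi_j|T|\,d\gamma\le\frac{CD}{n^2}\Big(L\int\phi_j\,d\gamma+e^{-L^2/2}+o(1)\Big).$$

Insert this into (15) and iterate. With $C'=C/(\alpha\epsilon^2)$, we get

$$\limsup F_N\le e^{C'L}\big(\limsup F_0+C'e^{-L^2/2}\big).$$

The same inequality holds with $F_0$ and $F_N$ exchanged. Letting $L\to\infty$ proves mutual contiguity. ∎

*Proof of Theorem 1.* The law of a rotated matrix is obtained from the law of its Gram matrix by a fixed Markov kernel. By Proposition 5, it suffices to compare two matrices of the form $\sqrt p\,\tilde ZA^\top+W$. In both, $W$ is independent standard noise and $\tilde Z\in\mathbb R^{(N+n)\times k}$ is invariant under left rotations.

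In the first, $\tilde Z^\top\tilde Z$ is a $k\times k$ standard Wishart matrix with $N$ degrees of freedom. In the second, it is $N/(N+n)$ times one with $N+n$ degrees of freedom. Subtract $NI_k$ and divide by $\sqrt N$. By Scheffé's lemma the two laws converge in total variation to centred Gaussians, whose covariances differ by the factor $1+\epsilon$. They are therefore mutually contiguous, and their distance is at most $Ck\epsilon+o(1)$. ∎

## Appendix C: From complete to incomplete data

We use the following standard fact. Suppose that $P$ and $Q$ share a marginal, and that the conditional Kullback–Leibler divergence of $P$ from $Q$ is bounded in probability. Then $P\triangleleft Q$. If the divergence tends to zero in probability, so does the total variation distance.

We enlarge $C_0$ so that $n-1$ padding rows suffice in Proposition 5. Put $a'=\sqrt p\,a$, and let $M_j$ also denote the diagonal matrix of the mask in row $j$. Define $s_d$ as in the algorithm, with $n-1$ in place of $n$. Put $\mathsf s=\operatorname{diag}(s_d)$ and $\bar s=D^{-1}\sum_ds_d$.

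We define two joint laws for the incomplete data, the variables $g_{jd}$, and a matrix $V$ with $n$ rows. In both, $G=Y^\top Y+V^\top V$, and the mask and the $g_{jd}$ have their usual laws.

- Under $\hat P_\sigma$, the data follow $\mathcal M_N(a)$ and the rows of $V$ are $\mathcal N(0,\mathsf s+a'a'^\top)$.
- Under $\tilde P_\sigma$, we start from noise. The observed entries are standard normal and, given them, the rows of $V$ are $\mathcal N(0,\mathsf s)$. The conditional law of each row $v$ of $Y$, and then of $V$, is tilted by $\exp\{\langle a',v\rangle^2/(2(1+pS))\}$ and normalized.

We restrict both laws to the event

$$\max_j\big||M_ja|^2-pS\big|\le\tfrac12,\qquad\tfrac23\le s_d\le2\ \text{ for all }d,\qquad pS|\bar s-1|\le\tfrac12,$$

and renormalize. On this event all the tilts are integrable. The event does not depend on $\sigma$, and its probability tends to one under the true model. For the conditions on $s_d$ this follows from (14). The condition on the mask follows from Hoeffding's inequality if $\alpha<\infty$, and from $S\to0$ if $\alpha=\infty$. By the comparison of rows below, the probability also tends to one for the tilted rows.

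**Sufficiency.** The normalizing constants of the rows depend only on $|M_ja|^2$ and on $a'^\top\mathsf sa'=pS\bar s$. These do not involve $\sigma$, and by symmetry neither does the final renormalization. The density of $\tilde P_\sigma$ is therefore $\exp\{a'^\top Ga'/(2(1+pS))\}$ times a factor free of $\sigma$. So $G$ is sufficient.

Our randomization computes the Gram matrix of the complete data, treats it as $G$, and draws the incomplete data from their conditional law given $G$ under $\tilde P$.

**Comparing rows.** Put $\mathsf m_j=|M_ja|^2$. Given the mask, row $j$ is Gaussian under both laws, and the laws differ only in the direction $M_ja$. The two precisions in that direction are $1/(1+\mathsf m_j)$ and $1-\mathsf m_j/(1+pS)$. Both divergences are thus at most $CS^2(\mathsf m_j-pS)^2$. Their sum over $j$ has mean at most $CNS^4/D$.

**Comparing paddings.** Under $\tilde P_\sigma$, a row of $V$ has covariance

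$$\mathsf s+\frac{\mathsf sa'a'^\top\mathsf s}{1-pS(\bar s-1)}.$$

Its squared Frobenius distance from $\mathsf s+a'a'^\top$ is at most $CS^2D^{-1}\sum_d(s_d-1)^2$. Since $nS^2/D$ is bounded, the conditional divergence for all $n$ rows is at most $C\sum_d(s_d-1)^2$.

**Comparing with complete data.** Under $\hat P_\sigma$, rotate the rows of $V$ so that only the first carries signal. That row is $\chi_na'+\mathsf s^{1/2}w$, with $w$ standard normal and $\chi_n$ an independent chi variable. Replacing it by $\chi_na'+w$ costs a divergence of at most $C\sum_d(s_d-1)^2$ in either direction.

The other $n-1$ rows now form the padding of the algorithm. Proposition 5 replaces them, together with $Y$, by standard noise and complete samples. The resulting Gram matrix is exactly that of $\mathcal C_{N+n}(a')$.

By (14), all the divergences above are bounded in probability, and they tend to zero if $\alpha=\infty$. It follows that

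$$\text{Gram law of }\mathcal C_{N+n}(a')\ \triangleleft\ \text{law of }G\text{ under }\hat P_\sigma\ \triangleleft\ \text{law of }G\text{ under }\tilde P_\sigma.$$

The output of the randomization is therefore contiguous to the data marginal of $\tilde P_\sigma$. By the comparison of rows, that marginal is contiguous to $\mathcal M_N(a)$. If $\alpha=\infty$, every step has vanishing total variation error. This proves Theorem 2. ∎

## Appendix D: The obstruction at small sample size

Draw $\sigma$ uniformly. Let $Y$ be the rescaled zero-filled matrix and $X$ the complete data matrix. Constants may now depend on $\alpha$, $m$ and $S$, but not on $\epsilon_0$. We show that a successful simulation would nearly preserve the Gram matrix, and that a dimension count forbids this.

### The posteriors

For incomplete data, the posterior is $\mu_J(\sigma)\propto\exp(\sigma^\top J\sigma/2)$, where

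$$J=\frac{pS}D\sum_j\frac{y_jy_j^\top}{1+\mathsf m_j},\qquad\mathsf m_j=\frac SD\sum_dM_{jd}.$$

For complete data it is $\mu_{J'}$, where $J'=S'X^\top X/(D(1+S'))$.

With probability tending to one, $Y$ and $X$ have operator norm at most $C\sqrt N$. Also $\mathsf m_j\to pS$, and the diagonal entries of $Y^\top Y/N$ and $X^\top X/N'$ tend to one, all uniformly. With $\rho=\alpha pS/(1+pS)$, it follows that

$$\|J-\rho Y^\top Y/N\|_{\rm op}+\|J'-\rho X^\top X/N'\|_{\rm op}\le C\epsilon_0.\tag{16}$$

Let $L_\sigma$ be the likelihood ratio of the incomplete data against pure noise, given the mask. Let $\bar L$ be its average over $\sigma$. At the true $\sigma$, the law of large numbers gives

$$\log L_\sigma=\tfrac N2\big(pS-\log(1+pS)\big)+o_P(N).$$

Under the model with uniform $\sigma$ we have $\mathbb E\bar L^{-1}\le1$. The usual second moment calculation (compare Perry et al., 2018) gives, for a uniform sign vector $\varsigma$ and a fixed mask,

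$$\mathbb E\bar L=\mathbb E_\varsigma\prod_j\Big(1-\frac{S^2}{D^2}(M\varsigma)_j^2\Big)^{-1/2}\le\mathbb E_\varsigma\,e^{S^2|M\varsigma|^2/D^2}\le\Big(1-\frac{2S^2N}D\Big)^{-1/2}.$$

The last step compares $\varsigma$ with a Gaussian vector and uses $\operatorname{tr}M^\top M\le ND$. Thus $\log\bar L=O_P(1)$. The same calculation applies to complete data.

Since $\mu_J(\sigma)=2^{-D}L_\sigma/\bar L$, there is a deterministic number $\ell_N$ such that, with probability tending to one in the respective models,

$$|\log\mu_J(\sigma)-\ell_N|\le C\epsilon_0D,\qquad|\log\mu_{J'}(\sigma)-\ell_N|\le C\epsilon_0D.\tag{17}$$

### The Gram matrices are far apart

Put $p_c=1-m_c(\alpha)>p$, and fix a small $\eta>0$. Let $\mathcal Y$ be the set of $N\times D$ matrices with at most $(p+\eta)ND$ nonzero entries and operator norm at most $C\sqrt N$. Then $Y\in\mathcal Y$ with probability tending to one.

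We claim that there is $\delta>0$, independent of small $\epsilon_0$, such that with probability tending to one

$$\inf_{Y_0\in\mathcal Y}\|X^\top X/N'-Y_0^\top Y_0/N\|_F^2\ge\delta D.\tag{18}$$

Choose a support and apply the volume bound for nets. This covers the matrices $Y_0^\top Y_0/N$ by at most $2^{ND}(C/\sqrt\delta)^{(p+\eta)ND}$ Frobenius balls of radius $\sqrt{\delta D}$.

Fix a centre, and let $\mathbf g_d$ be the part of its $d$-th column above the diagonal. Let $X_d$ be column $d$ of $X$, and $X_{<d}$ the matrix of preceding columns. Given $\sigma$, the latent variables and $X_{<d}$, the column $X_d$ is Gaussian with identity covariance. Whatever its mean,

$$\mathbb E\exp\Big\{-\frac{N'}{2\delta}\Big|\frac{X_{<d}^\top X_d}{N'}-\mathbf g_d\Big|^2\Big\}\le\det\Big(I+\frac{X_{<d}^\top X_{<d}}{\delta N'}\Big)^{-1/2}.$$

Apply the Marchenko–Pastur law at finitely many values of $d/D$, and use interlacing. With probability tending to one, every $X_{<d}^\top X_{<d}/N'$ then has at least $\min(d,N')-\eta D$ eigenvalues above some $c(\eta)>0$.

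Multiply the conditional bounds over $d$ and apply Markov's inequality. The probability that this eigenvalue event holds and that $X^\top X/N'$ lies within $2\sqrt{\delta D}$ of the centre is at most

$$e^{2N'D}\big(\delta/c(\eta)\big)^{\frac12\sum_d(\min(d,N')-\eta D)}.$$

Now $\sum_d\min(d,N')=(p_c+O(\epsilon_0)+o(1))ND$, and $p_c>p$. Choose $\eta$ small, and then $\delta$ small. The union bound over centres tends to zero for all small $\epsilon_0$, which proves (18).

### The posteriors are far apart

Let $E$ be the off-diagonal part of $J-J'$. By (16), (18) and the convergence of the diagonals, $\|E\|_F^2\ge\delta'D$ for small $\epsilon_0$, where $\delta'>0$ does not depend on $\epsilon_0$. Also $\|E\|_{\rm op}\le C$.

We now show that the log-partition function is strongly convex between $J$ and $J'$. Bounds of this type are used by Dagan et al. (2021). Let $H$ lie on the segment from $J$ to $J'$, so that $0\preceq H\preceq CI$. Draw $\sigma\sim\mu_H$ and put $h=H\sigma+H^{1/2}g$, with $g$ standard normal. Given $h$, the signs are independent with variances $\operatorname{sech}^2h_d$. Therefore

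$$\operatorname{Var}\big(\tfrac12\sigma^\top E\sigma\big)\ge\mathbb E\sum_{d<d'}E_{dd'}^2\operatorname{sech}^2h_d\,\operatorname{sech}^2h_{d'}.$$

We have $\mathbb E|h|^2\le CD$. So with probability at least $1/2$, all but $\eta'D$ coordinates satisfy $h_d^2\le2C/\eta'$. Each row of $E$ has bounded norm, so the exceptional coordinates account for at most $C\eta'D$ of $\|E\|_F^2$. For small $\eta'$ the variance is thus at least $cD$, with $c$ independent of $\epsilon_0$.

This variance is the second derivative of the log-partition function along the segment. Comparing the midpoint with the endpoints gives

$$\sum_\sigma\sqrt{\mu_J(\sigma)\mu_{J'}(\sigma)}\le e^{-cD/8}.\tag{19}$$

### Conclusion

Let $\mathcal T$ be the set of pairs ($\sigma$, incomplete data) with all the typical properties listed above. Let $\mathcal T'$ be the corresponding set of pairs $(\sigma,X)$, including (18). Each has probability tending to one in its own model.

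Suppose that $X$ is produced from the incomplete data by a randomization. Given both datasets, $\sigma$ has law $\mu_J$. On $\mathcal T\cap\mathcal T'$, both (19) holds and, by (17), $\mu_J(\sigma)\le e^{2C\epsilon_0D}\mu_{J'}(\sigma)$. Hence

$$\mathbb P(\mathcal T\cap\mathcal T')\le e^{C\epsilon_0D-cD/8}\to0$$

for small $\epsilon_0$. So $\mathcal T'$ has vanishing probability for the simulated data, and probability tending to one for genuine complete data. The total variation distance, averaged over $\sigma$, tends to one.

For a randomization in the other direction, $\sigma$ has conditional law $\mu_{J'}$, and the same argument applies with the two roles exchanged. This proves Theorem 3. ∎
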